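# The Price of Bounded Context in Log-Likelihood Tests against a Class of Authors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A text is written either by a generative model $G_0$ or by an unknown member of a class of authors. It is classified by thresholding its log-likelihood under a third model $P$, which has context length $m$ and lies in a relative entropy ball around $G_0$. For Markov sources and any compact class of authors, we determine exactly which pairs of error exponents these tests achieve. The answer gives a necessary and sufficient condition for $P=G_0$ to be optimal. It also shows that if $G_0$ is fitted to a mixture of the authors, exponentially small errors require a detector with a longer context than $G_0$. We then find the sharp rate at which log-likelihood tests approach the best unrestricted test as $m$ grows. For smooth classes and an exponentially small Type I error, the exponent falls short by $c/(2m)+o(1/m)$. The constant $c$ is an explicit sum of squared differences of arcsines, one for each direction in which the class bends around $G_0$. At a fixed significance level, the exponent falls short by $w/\sqrt m+o(1/\sqrt m)$, where $w$ is a form of Gaussian width. Neither constant depends on the radius of the ball.

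## I. Introduction

### A. Problem Setup

Let $\mathcal M_m$ be the set of stationary Markov sources of order $m$ over a finite alphabet $\mathcal X$, with positive transition probabilities. We regard its members as language models with context length $m$. Fix $k\ge0$, a model $G_0\in\mathcal M_k$, and a nonempty compact class of *authors* $\mathcal G_1\subset\mathcal M_k\setminus\{G_0\}$. We test

$$H_0: X_{1:n}\sim G_0\quad\text{versus}\quad H_1: X_{1:n}\sim G\ \text{ for some } G\in\mathcal G_1 \tag{1}$$

by rejecting $H_0$ when the log loss $L(X_{1:n};P):=-\log P(X_{1:n})$ is large. The *detector* $P$ is chosen from

$$\mathcal P_{m,\epsilon}:=\{P\in\mathcal M_m: D(G_0\|P)\le\epsilon\},\qquad m\ge k,\quad 0<\epsilon\le\infty. \tag{2}$$

Here $D$ is the relative entropy rate. We write $\mathcal H$ for the entropy rate, and logarithms are natural.

For $a,b\ge0$, we say that $P$ *achieves* $(a,b)$ if, for some threshold $\tau$,

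$$\liminf_{n\to\infty}-\tfrac1n\log G_0(L\ge n\tau)>a,\qquad \liminf_{n\to\infty}-\tfrac1n\log\sup_{G\in\mathcal G_1}G(L<n\tau)>b. \tag{3}$$

Let $A_m(b,\epsilon)$ be the supremum of the $a$ for which some $P\in\mathcal P_{m,\epsilon}$ achieves $(a,b)$. Let $B_m(\epsilon)$ be the supremum of the $b$ for which some such $P$ achieves $(0,b)$. We set $\sup\emptyset=0$. The Appendix shows that $B_m(\epsilon)$ is also the best worst-case Type II exponent at any fixed level $\alpha\in(0,1)$.

### B. Motivation: One Detector for Many Authors

Log loss under an open language model is a standard statistic for detecting generated text [2], [3]. A single detector must work for people who write in many different ways, so the alternative is composite [4].

Vinestock and Kipnis [1] asked which detector in a relative entropy ball has the largest worst-case power. They assume that the log loss belongs to a location-scale family whose scale does not depend on $P$. This leads them to maximize $\Delta=D(G\|P)-D(G_0\|P)$. They propose that a language model is an isotropic mixture of human sources, and argue that $P=G_0$ is then locally maximin for $\Delta$.

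Their analysis leaves open what error probabilities can be achieved. The difficult case is the one they single out, a non-convex class that surrounds $G_0$. Up to bounded terms, the log loss is a linear function of the $(m+1)$-gram counts of the text. A linear function cannot separate a point from a set that surrounds it. Longer contexts remove this obstruction, and we determine how fast they do so.

### C. Contributions

We solve the maximin problem in terms of error exponents, without the distributional assumptions of [1].

Theorem 1 gives $A_m(b,\epsilon)$ and $B_m(\epsilon)$ for every context length and radius. Its corollaries characterize the optimality of $P=G_0$ and treat the mixture model.

Our main result, Theorem 2, compares $A_m(b,\epsilon)$ with the exponent $a_*(b)$ of the best unrestricted test. For a smooth class,

$$a_*(b)-A_m(b,\epsilon)=\frac1{2m\lambda}\sum_{i:\,\kappa_i<1}\Big(\arcsin\sqrt\lambda-\arcsin\sqrt{\lambda\kappa_i}\Big)^2+o\Big(\frac1m\Big).$$

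The parameter $\lambda$ locates the operating point on the error tradeoff, and the $\kappa_i$ measure curvature at a least favorable author.

Theorem 3 treats a fixed significance level and needs no smoothness. There the loss has order $1/\sqrt m$ precisely when the author nearest to $G_0$ is not unique.

### D. Unrestricted Tests and Earlier Work

If all tests are allowed, the best exponents for (1) are classical [5], [6]. They are

$$b_*:=\min_{G\in\mathcal G_1}D(G_0\|G),\qquad a_*(b):=\min_{G\in\mathcal G_1}\ \min_{M\in\mathcal M_k:\,D(M\|G)\le b}D(M\|G_0).$$

Recent work refines composite testing in the sample size [7], [8], and studies the detection of generated text under contamination [9]. These works do not restrict the statistic to a log loss of given context length.

Restricted statistics are studied through the mismatched divergence in [10], [11], and through linear decoders for compound channels in [12]. The view of an additive test as a separating hyperplane is standard in that literature. The sensitivity of a likelihood ratio test to mismatch within a relative entropy ball is analyzed in [13]. That a small modeling error can greatly change likelihoods on atypical data was observed in [14]. We know of no earlier determination of the sharp loss due to bounded context in composite testing.

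### E. Paper Structure

Section II gives the exact exponents and their consequences. Section III gives the price of bounded context, and Section IV concludes. All proofs are in the Appendix.

## II. Exact Error Exponents

### A. Large Deviations of the Log Loss

Let $\mathcal S_m$ be the polytope of distributions on $\mathcal X^{m+1}$ whose first $m$ and last $m$ coordinates have the same law. We identify a source with its $(m+1)$-token marginal. Then $\mathcal M_m$ is the relative interior of $\mathcal S_m$, and mixtures are convex combinations in $\mathcal S_m$.

Write $\langle Q,f\rangle$ for the mean of $f$ under $Q$. Set $f_P(x_{0:m}):=-\log P(x_m|x_{0:m-1})$ and $f_0:=f_{G_0}$. For $Q\in\mathcal S_m$ and $P\in\mathcal M_m$, define

$$\mathcal H_m(Q):=H_Q(X_m|X_{0:m-1}),\qquad D_m(Q\|P):=\langle Q,f_P\rangle-\mathcal H_m(Q).$$

We use three standard facts [15, Sec. 3.1].

**(F1)** $\mathcal H_m$ is continuous and concave. Also $D_m(Q\|P)\ge0$, with equality only for $Q=P$.

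**(F2)** Under $G\in\mathcal M_m$, the sequence $L(X_{1:n};P)/n$ satisfies the large deviation principle with rate function $t\mapsto\min\{D_m(Q\|G):Q\in\mathcal S_m,\ \langle Q,f_P\rangle=t\}$.

**(F3)** For each $f:\mathcal X^{m+1}\to\mathbb R$ there is a unique $P[f]\in\mathcal M_m$, smooth in $f$, such that

$$\langle Q,f_{P[f]}\rangle=\langle Q,f\rangle+\max_{Q'\in\mathcal S_m}\big[\mathcal H_m(Q')-\langle Q',f\rangle\big]\quad\text{for all }Q\in\mathcal S_m. \tag{4}$$

The model $P[f]$ is obtained by normalizing the weights $e^{-f}$ with their Perron eigenvalue and eigenvector.

### B. The Achievable Region

Define

$$\begin{aligned}
\mathcal B_b&:=\{Q\in\mathcal S_m:\ D_m(Q\|G)\le b\text{ for some }G\in\mathcal G_1\},\\
\mathcal R_\epsilon&:=\{R\in\mathcal S_m:\ \mathcal H_m(R)\ge\mathcal H(G_0)+\epsilon\},\\
\mathcal C_\epsilon&:=\{0\}\cup\{\gamma(R-G_0):\ \gamma>0,\ R\in\mathcal R_\epsilon\}.
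\end{aligned}$$

**Theorem 1.** *Some $P\in\mathcal P_{m,\epsilon}$ achieves $(a,b)$ if and only if $a<A_m(b,\epsilon)$. Moreover,*

$$A_m(b,\epsilon)=\min\big\{D_m(Q\|G_0):\ Q\in\mathcal S_m\cap(\operatorname{conv}\mathcal B_b+\mathcal C_\epsilon)\big\}, \tag{5}$$

$$B_m(\epsilon)=\inf\big\{b\ge0:\ G_0\in\operatorname{conv}(\mathcal B_b\cup\mathcal R_\epsilon)\big\}. \tag{6}$$

The ball constraint thus has a single effect. Every source whose entropy rate is at least $\mathcal H(G_0)+\epsilon$ must receive at least the mean score of $G_0$.

For $b=0$ and $\epsilon=\infty$, formula (5) becomes

$$A_m(0,\infty)=\min_\pi\Big[\mathbb E_{G\sim\pi}D(G\|G_0)-I_\pi(G;X_m|X_{0:m-1})\Big], \tag{7}$$

where $\pi$ ranges over priors on $\mathcal G_1$. The first term appears in [1, Thm. 4]. The second is the information about the author that a token still carries after a full context has been read. A penalized conditional capacity of this form also arises in misspecified batch learning [16].

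### C. Optimality of $P=G_0$

Let $G_0^{(t)}:=P[tf_0]$ be the model $G_0$ at inverse temperature $t$, applied to whole sequences. Let $\tau_b:=\min_{Q\in\mathcal B_b}\langle Q,f_0\rangle$.

**Corollary 1.1.** *If $\tau_b\le\mathcal H(G_0)$, then $P=G_0$ achieves no pair $(a,b)$. Otherwise there is $t<1$ with $\langle G_0^{(t)},f_0\rangle=\tau_b$. In that case, $P=G_0$ achieves $(a,b)$ for all $0\le a<A_m(b,\epsilon)$ if and only if $G_0^{(t)}\in\operatorname{conv}\mathcal B_b$.*

The condition does not involve $\epsilon$. For $b=0$, it requires a *tempered* version of $G_0$ to be a mixture of the authors that $G_0$ finds least surprising.

### D. Models That Are Mixtures of Authors

Suppose that $G_0$ has the same $(k+1)$-token marginal as a mixture $\bar G_\pi=\mathbb E_{G\sim\pi}G$ of the authors. This is the model of context length $k$ with the least expected log loss on their pooled text.

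**Corollary 1.2.** *For such a model and every $m\ge k$,*

$$A_m(b,\epsilon)\le\mathcal H_k(\bar G_\pi)-\mathcal H_m(\bar G_\pi).$$

*In particular, no detector of context length at most $k$ achieves any pair. If the authors are memoryless, then $A_{k+1}(0,\infty)>0$.*

The case $k=0$ is the mixture hypothesis of [1, Cor. 5.1], applied to memoryless sources. The optimality of $P=G_0$ for $\Delta$ asserted there therefore does not yield exponentially small errors. The reason is that $\Delta$ omits the entropy difference $\mathcal H(G)-\mathcal H(G_0)$, which cancels it exactly on average over $\pi$.

## III. The Price of Bounded Context

In this section the sources, $b$ and $\epsilon$ are fixed, and $m\to\infty$. The geometry takes place in $\mathcal S_k$, where we write $D$ for $D_k$. The Fisher metric at $M\in\mathcal M_k$ is $|u|_M^2:=-u^\top\nabla^2\mathcal H_k(M)u$. For memoryless sources it equals $\sum_xu(x)^2/M(x)$.

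### A. Exponentially Small Type I Error

Fix $0\le b<b_*$. For each author $G$ there is a unique $\lambda_G\in[0,1)$ such that

$$T_G:=P[\lambda_Gf_0+(1-\lambda_G)f_G]\quad\text{satisfies}\quad D(T_G\|G)=b. \tag{8}$$

We have $a_*(b)=\min_GD(T_G\|G_0)$. We call the minimizing authors *hardest*, and set

$$\mathcal N:=\{T_G:G\text{ hardest}\},\qquad \Phi(M):=\min_{G\in\mathcal G_1}D(M\|G),\qquad \Sigma:=\{\Phi=b\}.$$

We make the following assumption.

**(S)** Near each hardest author, $\mathcal G_1$ is a smooth embedded submanifold of $\mathcal M_k$ without boundary, possibly of dimension zero.

Under (S), the set $\Sigma$ is a smooth manifold near $\mathcal N$, and each $T\in\mathcal N$ equals $T_G$ for exactly one $G$ (see Lemma 2.1 and its proof). Write $\lambda=\lambda(T):=\lambda_G$. The restriction of $D(\cdot\|G_0)$ to $\Sigma$ has a minimum at $T$. Let $\kappa_i=\kappa_i(T)\ge0$ be the eigenvalues of its Hessian relative to the Fisher metric. Define

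$$c(T):=\frac1\lambda\sum_{i:\,\kappa_i<1}\Big(\arcsin\sqrt\lambda-\arcsin\sqrt{\lambda\kappa_i}\Big)^2. \tag{9}$$

For $b=0$ we have $\lambda=0$ and $\Sigma=\mathcal G_1$. We then read (9) as its limit, $\sum_{\kappa_i<1}(1-\sqrt{\kappa_i})^2$.

**Theorem 2.** *Let $0\le b<b_*$ and assume (S). For every $0<\epsilon\le\infty$,*

$$A_m(b,\epsilon)=a_*(b)-\frac1{2m}\max_{T\in\mathcal N}c(T)+o\Big(\frac1m\Big). \tag{10}$$

If $\Sigma$ is affine, then every $\kappa_i$ equals one. Only directions in which $\Sigma$ bends toward $G_0$ contribute to the loss. The minimum of $D(\cdot\|G_0)$ on $\Sigma$ may be degenerate, and $\mathcal N$ need not be a manifold. At $b=0$, the factors $1-\sqrt{\kappa_i}$ have the form of Pinsker's shrinkage weights [17].

### B. Isotropic Classes

Following the idea of [1], we call the class *isotropic at $b$* if all its authors are hardest. For $b=0$ this means that $D(G\|G_0)$ is constant on $\mathcal G_1$.

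**Corollary 2.1.** *Let $\mathcal G_1$ be a compact smooth submanifold of dimension $d$ without boundary. Then*

$$c(T)\le d\,\frac{\arcsin^2\sqrt{\lambda(T)}}{\lambda(T)}\qquad\text{for all }T\in\mathcal N,$$

*with equality if the class is isotropic at $b$.*

For given $d$ and $\lambda$, isotropy is therefore the most costly geometry. The loss is asymptotic to $d/(2m)$ at $b=0$, and to $\pi^2d/(16m)$ when $\lambda=1/2$.

### C. Fixed Significance Level

Let $\mathcal G_*:=\{G\in\mathcal G_1:D(G_0\|G)=b_*\}$ be the set of nearest authors. Let $Z$ be a standard Gaussian vector for the Fisher metric at $G_0$, and put $Z_G:=\langle Z,f_0-f_G\rangle$. The process $(Z_G)$ is the limit under $G_0$ of the centered log-likelihood ratios, scaled by $n^{-1/2}$. Define

$$w:=\sup\big\{t:\ \mathbb E[Z_\Gamma\mid\Gamma]\ge t\text{ a.s. for some random author }\Gamma\in\mathcal G_*\big\}, \tag{11}$$

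where $\Gamma$ may have any joint distribution with $Z$.

**Theorem 3.** *For every compact class $\mathcal G_1$ and every $0<\epsilon\le\infty$,*

$$B_m(\epsilon)=b_*-\frac w{\sqrt m}+o\Big(\frac1{\sqrt m}\Big).$$

*Moreover, $0\le w\le\mathbb E\max_{G\in\mathcal G_*}Z_G$, and $w>0$ if and only if $\mathcal G_*$ has at least two elements.*

For example, let $G_0$ be uniform on $K$ letters. Let the authors be the $K$ memoryless sources $G_j(x)\propto e^{\gamma\mathbf 1\{x=j\}}$, with $\gamma>0$. By symmetry, the choice $\Gamma=\arg\max_GZ_G$ attains the upper bound on $w$. Hence $w=\gamma K^{-1/2}\,\mathbb E\max_{j\le K}\xi_j$, where the $\xi_j$ are independent standard normal variables.

## IV. Conclusions

We determined the error exponents of the best log-likelihood test in a relative entropy ball against a class of Markov authors. We also found the sharp loss relative to unrestricted tests, along the whole error tradeoff for smooth classes. To leading order this loss depends on the detector's context length and on the geometry of the class, and not on the radius.

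The results let the text length grow before the context length, and Theorems 2 and 3 keep the order of the sources fixed. They do not address the cost of computing or learning the optimal detector. The transition between Theorems 2 and 3, where $b$ approaches $b_*$ as $m$ grows, remains open.

## Appendix

Below, $C$ and $c'$ are positive constants that do not depend on $m$, and $|\cdot|$ is the Euclidean norm.

### A. Proof of Theorem 1

Let $\mathcal A_a:=\{Q\in\mathcal S_m:D_m(Q\|G_0)\le a\}$. We first show that $P\in\mathcal M_m$ achieves $(a,b)$ if and only if

$$\max_{Q\in\mathcal A_a}\langle Q,f_P\rangle<\min_{Q\in\mathcal B_b}\langle Q,f_P\rangle. \tag{12}$$

If (12) holds, take $\tau$ strictly between the two sides. Then (3) follows from (F2) and compactness. The supremum over authors causes no difficulty: for each $\eta>0$, finitely many authors $G'$ suffice to bound every $G(x_{1:n})$ by $e^{\eta n}G'(x_{1:n})$.

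Conversely, suppose that (3) holds. Then it holds for $(a+\eta,b+\eta)$ with some $\eta>0$. By (F2), $\langle\cdot,f_P\rangle\le\tau$ on $\mathcal A_{a+\eta}$ and $\langle\cdot,f_P\rangle\ge\tau$ on $\mathcal B_{b+\eta}$. These sets are neighborhoods of $\mathcal A_a$ and $\mathcal B_b$ in $\mathcal S_m$. If (12) failed, $\tau$ would be both a local maximum and a local minimum of a linear function on $\mathcal S_m$, which would then be constant. By (F1), $P$ would be uniform. The log loss would be constant, contradicting (3).

*Converse.* For $P\in\mathcal P_{m,\epsilon}$ and $R\in\mathcal R_\epsilon$,

$$\langle R,f_P\rangle\ge\mathcal H_m(R)\ge\mathcal H(G_0)+\epsilon\ge\langle G_0,f_P\rangle.$$

So $\langle\cdot,f_P\rangle\ge0$ on $\mathcal C_\epsilon$. Hence (12) forces $\mathcal A_a$ to be disjoint from $\operatorname{conv}\mathcal B_b+\mathcal C_\epsilon$.

*Achievability.* Suppose that these two sets are disjoint. The first is compact and convex. The second is closed and convex, since $\mathcal B_b$ is compact and $\mathcal R_\epsilon$ is a compact convex set that omits $G_0$. Strict separation gives a function $f$ that satisfies (12) in place of $f_P$ and has $\langle\cdot,f\rangle\ge0$ on $\mathcal C_\epsilon$.

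Since $\langle R-G_0,f_0\rangle\ge\epsilon$ on $\mathcal R_\epsilon$, adding a small multiple of $f_0$ gives $\langle R-G_0,f\rangle>0$ there and preserves (12). By (4) and the minimax theorem,

$$\begin{aligned}
\inf_{t>0}D(G_0\|P[tf])&=\inf_{t>0}\max_{Q}\big[\mathcal H_m(Q)-t\langle Q-G_0,f\rangle\big]-\mathcal H(G_0)\\
&=\max_{Q:\,\langle Q-G_0,f\rangle\le0}\mathcal H_m(Q)-\mathcal H(G_0)<\epsilon.
\end{aligned}$$

Thus $P[tf]\in\mathcal P_{m,\epsilon}$ for some $t>0$, and it satisfies (12) by (4). This proves the first assertion and (5). Taking $\mathcal A_0=\{G_0\}$ gives (6).

*Fixed level.* For a nonuniform $P$, the normalized level-$\alpha$ threshold tends to $\langle G_0,f_P\rangle$, which is interior to the range of $\langle\cdot,f_P\rangle$. By (F2), the worst-case Type II exponent is $\min\{D_m(Q\|G):G\in\mathcal G_1,\ \langle Q-G_0,f_P\rangle\le0\}$. By (12), this is the supremum of the $b$ for which $P$ achieves $(0,b)$. For uniform $P$ both quantities vanish. □

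### B. Proofs of Corollaries 1.1 and 1.2

*Corollary 1.1.* By (12), $G_0$ achieves $(a,b)$ if and only if

$$a<a_0:=\min\{D_m(Q\|G_0):\langle Q,f_0\rangle\ge\tau_b\}.$$

If $\tau_b\le\mathcal H(G_0)$, then $a_0=0$.

Otherwise $\mathcal H(G_0)<\tau_b<\max_Q\langle Q,f_0\rangle$, because authors are interior points of $\mathcal S_m$. The source $G_0^{(t)}$ maximizes $\mathcal H_m-t\langle\cdot,f_0\rangle$. So $\langle G_0^{(t)},f_0\rangle$ equals $\mathcal H(G_0)$ at $t=1$ and tends to $\max_Q\langle Q,f_0\rangle$ as $t\to-\infty$. This gives the required $t$. By (4),

$$D_m(Q\|G_0)=D(G_0^{(t)}\|G_0)+D_m(Q\|G_0^{(t)})+(1-t)\big(\langle Q,f_0\rangle-\tau_b\big).$$

Hence $G_0^{(t)}$ is the unique minimizer defining $a_0$. A feasible point $Q=Q'+\gamma(R-G_0)$ of (5) has $\langle Q,f_0\rangle\ge\tau_b$, with strict inequality if $\gamma>0$. Therefore $A_m(b,\epsilon)=a_0$ exactly when $G_0^{(t)}\in\operatorname{conv}\mathcal B_b$. □

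*Corollary 1.2.* The bound follows by taking $Q=\bar G_\pi$ in (5).

Now let the authors be memoryless, and suppose that $A_{k+1}(0,\infty)=0$. Then $G_0$ agrees on $k+2$ tokens with a mixture $\bar G_{\pi'}$. Under $G_0$, the tokens $X_0$ and $X_{k+1}$ are independent given $X_{1:k}$. Under the mixture, the conditional covariance of $\mathbf 1\{X_0=x\}$ and $\mathbf 1\{X_{k+1}=x\}$ is the posterior variance of $G(x)$. This variance therefore vanishes for every $x$. The posterior is equivalent to $\pi'$, so $\pi'$ is a point mass. This contradicts $G_0\notin\mathcal G_1$. □

### C. Facts about Markov Sources

The family $\mathcal M_k$ is an exponential family of Markov chains [18]. The Fisher metric is positive definite, and $D$ is the Bregman divergence of $-\mathcal H_k$. The map $\vartheta:=-\nabla\mathcal H_k$ is a diffeomorphism from $\mathcal M_k$ onto a vector space, and $\vartheta(M)$ acts on tangent vectors as $-f_M$.

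Consequently, when $\vartheta(M')$ moves away from $\vartheta(M)$ along a ray, both $D(M'\|M)$ and $D(M\|M')$ have positive derivative for $M'\ne M$. This justifies (8). By (4), every $M\in\mathcal S_k$ satisfies

$$\lambda_G\big[D(M\|G_0)-D(T_G\|G_0)\big]+(1-\lambda_G)\big[D(M\|G)-b\big]=D(M\|T_G). \tag{13}$$

In particular, $\mathcal N$ is exactly the set of minimizers of $D(\cdot\|G_0)$ on $\{\Phi\le b\}$.

Consider a block $V\in\mathcal X^\ell$ preceded by $s\in\mathcal X^k$. Let $\hat T(V)\in\mathcal S_k$ be its $(k+1)$-gram frequencies, read cyclically. Let $\mu(V|s):=\sup_{M\in\mathcal M_k}M(V|s)$ be Shtarkov's measure [19]. Its total mass is at most the number of possible count vectors, which is polynomial in $\ell$.

Put $Y=\sqrt\ell(\hat T(V)-M)$. The following hold as $\ell\to\infty$, uniformly for $M$ in compact subsets of $\mathcal M_k$.

**(L1)** Under $M$, given $s$, the vector $Y$ has bounded second moments and is asymptotically standard Gaussian for $|\cdot|_M$. The same holds given also the last $k$ tokens of $V$.

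**(L2)** The quantity $\log[\mu(V|s)/M(V|s)]$ equals $\frac12|Y|_M^2+o(1)$ for bounded $Y$. It is always at least $c'|Y|^2-C$.

Fact (L1) is the central limit theorem for transition counts [20], combined with geometric mixing. For (L2), the logarithm is $\ell$ times the conditional relative entropy of the actual frequencies from $M$. Those frequencies are within $O(1/\ell)$ of $\hat T(V)$, so Taylor's formula gives the expansion. The lower bound follows from Pinsker's inequality and the uniqueness of the stationary law of $M$.

### D. Proof of Theorem 2

Write $a_*=a_*(b)$, $F:=D(\cdot\|G_0)-a_*$ and $\Psi:=b-\Phi$. If $Q\in\mathcal S_m$ has marginal $M\in\mathcal S_k$, then

$$D_m(Q\|G)=D(M\|G)+\mathcal H_k(M)-\mathcal H_m(Q)\quad\text{for every }G\in\mathcal M_k.$$

The entropy difference is nonnegative, and

$$Q\in\mathcal B_b\iff\mathcal H_k(M)-\mathcal H_m(Q)\le\Psi(M). \tag{14}$$

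We use three lemmas, which are proved after the theorem.

**Lemma 2.1.** *The set $\Sigma$ is a smooth manifold near $\mathcal N$. There are smooth functions $W,\omega\ge0$ on the affine hull of $\mathcal S_k$, constant outside a compact subset of $\mathcal M_k$, with the following properties.*

*(a) $W$ vanishes exactly on $\mathcal N$. At $T\in\mathcal N$, its Hessian has a Fisher-orthonormal eigenbasis. This basis consists of tangent vectors to $\Sigma$, with eigenvalues $\kappa_i(T)$, and normal vectors, with eigenvalues at least one.*

*(b) On $\{\Psi\ge0\}$ we have $F\ge W+\omega\Psi$, with equality near $\mathcal N$.*

*(c) If $b>0$, then $\Psi$ is smooth near $\mathcal N$ with nonzero gradient, and $1+\omega(T)=1/\lambda(T)$ on $\mathcal N$. If $b=0$, then $\omega$ may be taken to be any positive constant near $\mathcal N$.*

For $T\in\mathcal N$, put $\bar\lambda:=1/(1+\omega(T))$ and

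$$\delta_i:=\arcsin\sqrt{\bar\lambda}-\arcsin\sqrt{\bar\lambda\min(\kappa_i,1)}.$$

For an integer $N\ge2$, let

$$c_N:=\max_{T\in\mathcal N}\frac N{\bar\lambda}\sum_i\log\frac1{\cos(\delta_i/N)}.$$

**Lemma 2.2.** *Fix $N\ge2$ and let $\ell=\lfloor(m+1)/(N+1)\rfloor$. Let $J$ take finitely many values. Let $Q_J\in\mathcal S_m$ have marginal $M_J\in\mathcal S_k$, and put $\iota_J:=\mathcal H_k(M_J)-\mathcal H_m(Q_J)$. Draw a word from $Q_J$, and let $V_0,\dots,V_N$ be its first $N+1$ blocks of length $\ell$. As $m\to\infty$, uniformly over all these choices,*

$$H(V_N|V_{0:N-1})\le\ell\,\mathbb E\big[\mathcal H_k(M_J)+W(M_J)+\omega(M_J)\iota_J\big]+c_N+o(1).$$

**Lemma 2.3.** *Fix $N$ and $T\in\mathcal M_k$, and use Fisher-orthonormal coordinates at $T$. Let $(Y_i)$ be a nondegenerate stationary Gaussian sequence with standard marginals. Let $\Theta$ be an independent vector with finitely many values. Put*

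$$\iota:=I(Y_N;Y_{0:N-1}),\qquad I_\Theta:=I\big(\Theta;\Theta+Y_N\,\big|\,(\Theta+Y_i)_{0\le i<N}\big).$$

*Let $\ell=\lceil m/N\rceil$, and let $M_\theta=T+\theta/\sqrt\ell+O(1/\ell)$ for each value $\theta$. For large $m$ there are $Q_\theta\in\mathcal S_m$ with marginals $M_\theta$ such that*

$$\mathcal H_m(Q_\theta)\ge\mathcal H_k(M_\theta)-\frac\iota\ell,\qquad \mathcal H_m(\mathbb EQ_\Theta)\ge\mathbb E\mathcal H_k(M_\Theta)+\frac{I_\Theta-\iota-o(1)}\ell.$$

*Achievability.* Use the blocks of Lemma 2.2, and define

$$K(Q):=\ell\langle Q,f_0\rangle-H_Q(V_N|V_{0:N-1}).$$

This function is convex. For large $m$ it satisfies $K(G_0)=0$ and $K(Q)\le\ell D_m(Q\|G_0)$. If $R\in\mathcal R_\epsilon$, its marginal $M$ has $\mathcal H_k(M)\ge\mathcal H(G_0)+\epsilon$. Hence $K(R)\ge\ell D(M\|G_0)\ge c'\ell$.

Let $Q=Q'+\gamma(R-G_0)$ attain (5), with $Q'\in\operatorname{conv}\mathcal B_b$ and $\gamma\ge0$. Revealing which of two mixture components was used lowers a conditional entropy by at most the binary entropy $h_2(p)\le2\sqrt{p(1-p)}$. Since $Q+\gamma G_0=Q'+\gamma R$,

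$$K(Q)\ge(1+\gamma)K\Big(\frac{Q'+\gamma R}{1+\gamma}\Big)\ge K(Q')+c'\ell\gamma-2\sqrt\gamma\ge K(Q')-\frac1{c'\ell}.$$

Write $Q'=\mathbb EQ_J$ with $Q_J\in\mathcal B_b$. By (14), $0\le\iota_J\le\Psi(M_J)$. Lemmas 2.2 and 2.1(b) give

$$K(Q')\ge\ell a_*+\ell\,\mathbb E(F-W-\omega\Psi)(M_J)-c_N-o(1)\ge\ell a_*-c_N-o(1).$$

Therefore

$$\limsup_{m\to\infty}2m\big(a_*-A_m(b,\epsilon)\big)\le2(N+1)c_N.$$

As $N\to\infty$, the right side tends to $\max_T\sum_i\delta_i^2/\bar\lambda$. This equals $\max_Tc(T)$ when $b>0$. When $b=0$, it tends to $\max_Tc(T)$ as the constant $\omega$ tends to infinity.

*Converse.* Fix $T\in\mathcal N$ and use the eigenbasis of Lemma 2.1(a). Apply Lemma 2.3 with $\Theta$ supported on the coordinates with $\kappa_i<1$, which are tangent to $\Sigma$.

If $b>0$, a normal correction of size $O(1/\ell)$ lets us require $\Psi(M_\theta)=\iota/\ell$. If $b=0$, take the $Y_i$ independent, so that $\iota=0$, and choose $M_\theta\in\Sigma$. In both cases $Q_\theta\in\mathcal B_b$ by (14). Also,

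$$\ell\big(D_m(\mathbb EQ_\Theta\|G_0)-a_*\big)\le\ell\,\mathbb EF(M_\Theta)+\iota-I_\Theta+o(1).$$

By (5) and the equality in Lemma 2.1(b),

$$\liminf_{m\to\infty}2m\big(a_*-A_m(b,\epsilon)\big)\ge N\Big[2I_\Theta-2(1+\omega(T))\iota-\sum_i\kappa_i\mathbb E\Theta_i^2\Big]. \tag{15}$$

This inequality extends to Gaussian $\Theta$ by quantization. Indeed, $I_\Theta$ is a difference of two mutual informations across nondegenerate Gaussian channels. Each converges under $L^2$ approximation of a Gaussian input, by lower semicontinuity and the Gaussian maximum entropy bound.

We take the coordinates independent, so the right side of (15) is a sum over coordinates. A coordinate with $\Theta=0$ and independent $Y_i$ contributes zero. It remains to treat one coordinate with $\kappa<1$.

For $b=0$, let $\Theta$ have variance $v/N$. As $N\to\infty$, its contribution tends to $v/(1+v)-\kappa v$. The supremum over $v$ is $(1-\sqrt\kappa)^2$.

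For $b>0$, assume $\kappa>0$. The case $\kappa=0$ follows by using the construction for a positive value and letting that value tend to zero. Set

$$\varphi=\arcsin\sqrt\lambda,\qquad\psi=\arcsin\sqrt{\lambda\kappa},\qquad\delta=\varphi-\psi,\qquad\psi_j=\psi+j\delta/N.$$

Let $Y$ have unit variance and partial autocorrelations $-\rho_j$, where

$$\rho_j=\tan(\delta/N)\tan\psi_j\quad(1\le j\le N),\qquad\rho_j=0\quad(j>N).$$

For large $N$ these numbers lie in $[0,1)$, so such a sequence exists [21]. Let $\Theta$ have variance $\sigma^2=\tan\psi_1/\tan\psi_0-1$.

Apply the prediction error filters of $Y$ to the observations $\Theta+Y_j$. This gives independent noisy measurements of $\Theta$. By the Durbin–Levinson recursion, the $j$th has gain $\prod_{i=1}^j(1+\rho_i)$ and noise variance $\prod_{i=1}^j(1-\rho_i^2)$. For $0\le j\le N$, its precision is therefore

$$\prod_{i=1}^j\frac{1+\rho_i}{1-\rho_i}=\prod_{i=1}^j\frac{\cos\psi_{i-1}}{\cos\psi_{i+1}}=\frac{\tan\psi_{j+1}-\tan\psi_j}{\tan\psi_1-\tan\psi_0}.$$

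The precisions telescope, so the first $j$ observations carry information $\frac12\log(\tan\psi_j/\tan\psi_0)$ about $\Theta$. Hence

$$I_\Theta=\tfrac12\log\frac{\tan\psi_{N+1}}{\tan\psi_N},\qquad\iota=-\tfrac12\sum_{j=1}^N\log(1-\rho_j^2).$$

As $N\to\infty$,

$$2NI_\Theta\to\frac\delta{\sin\varphi\cos\varphi},\qquad 2N\iota\to\delta(\tan\varphi-\tan\psi-\delta),\qquad N\sigma^2\to\frac\delta{\sin\psi\cos\psi}.$$

We have $1+\omega(T)=1/\sin^2\varphi$ and $\kappa=\sin^2\psi/\sin^2\varphi$. So the contribution to (15) tends to

$$\frac{\delta\tan\varphi-\delta(\tan\varphi-\tan\psi-\delta)-\delta\tan\psi}{\sin^2\varphi}=\frac{\delta^2}\lambda.$$

Summing over coordinates and maximizing over $T$ proves (10). □

#### Proof of Lemma 2.1

For $b=0$ we have $\Sigma=\mathcal G_1$, which is smooth near $\mathcal N$ by (S).

Let $b>0$. The map $G\mapsto T_G$ has a smooth left inverse. To recover $G$, continue the ray from $\vartheta(G_0)$ past $\vartheta(T_G)$ until $D(T_G\|\cdot)$ reaches $b$. Now let $G$ be hardest and $T=T_G$. For any author $G'$, identity (13) and compactness give

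$$D(T\|G')-b\ge D(T\|T_{G'})\ge c'|G'-G|^2.$$

So $G$ is the unique minimizer of $D(T\|\cdot)$ on $\mathcal G_1$, and the minimum is nondegenerate. By (S) and the implicit function theorem, $\Phi$ is smooth near $T$. Its gradient at $T$ is that of $D(\cdot\|G)$, which is nonzero. Differentiating (13) gives $\lambda\nabla F=(1-\lambda)\nabla\Psi$ at $T$.

In both cases, let $\mathsf r$ be the nearest-point projection onto $\Sigma$ in the Fisher metric, defined near $\mathcal N$. Put

$$W_0(M):=F(\mathsf r(M))+C|M-\mathsf r(M)|^2.$$

For large $C$, this function satisfies (a) near $\mathcal N$. The difference $F-W_0$ vanishes on $\Sigma$. If $b>0$, it therefore equals $\omega_0\Psi$ for a smooth function $\omega_0$. Since $\nabla W_0=0$ on $\mathcal N$, we get $\omega_0=(1-\lambda)/\lambda>0$ there. If $b=0$, then $\{\Psi\ge0\}=\Sigma$, and $F=W_0+\omega_0\Psi$ on this set for any constant $\omega_0$.

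Take a smooth cutoff $\chi$ that equals one near $\mathcal N$ and is supported in a sufficiently small neighborhood of it. Set $W=\chi W_0+(1-\chi)c'$ and $\omega=\chi\omega_0$. Here $c'>0$ is a lower bound for $F$ on $\{\Psi\ge0,\ \chi<1\}$, which exists by compactness. □

#### Proof of Lemma 2.2

Let $\Xi$ be $H(V_N|V_{0:N-1})$ minus the first term on the right side of the claim. It suffices to show that every sequence of instances with $m\to\infty$ and $\Xi\ge-1$ has a subsequence on which $\limsup\Xi\le c_N$. Put $\hat T_i=\hat T(V_i)$ and $Y_i=\sqrt\ell(\hat T_i-M_J)$. Let $s$ be the last $k$ tokens of $V_{N-1}$.

*Step 1: a reference law.* Let $O\subset\mathcal M_k$ be a compact neighborhood of $\mathcal N$. Let $T^\circ=\hat T_0$ if $\hat T_0\in O$, and let $T^\circ$ be a fixed point of $\mathcal N$ otherwise. Put $\zeta=\sqrt\ell(\hat T_N-T^\circ)$ and

$$\nu(V_N|V_{0:N-1}):=\mu(V_N|s)\,e^{-|\zeta|}/z_\ell,$$

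where $z_\ell=z_\ell(T^\circ,s)$ normalizes. Let $\mathrm{vol}_T$ be Lebesgue measure in Fisher-orthonormal coordinates at $T$, with a factor $(2\pi)^{-1/2}$ per coordinate.

If $T^\circ\to T$, then the image of $\mu\,e^{-|\zeta|}$ under $\zeta$ converges weakly to $e^{-|x|}\mathrm{vol}_T(dx)$. On bounded sets this follows from (L1) and (L2). To control the tails, take a slightly larger compact neighborhood $O'$. By (L2), each ball of types with radius $\ell^{-1/2}$ and center in $O'$ has bounded $\mu$-mass. Types outside $O'$ have $e^{-|\zeta|}\le e^{-c'\sqrt\ell}$ and polynomial total mass. In particular, $\log z_\ell$ is bounded.

*Step 2: moment bounds.* Let $u=\log[\mu(V_N|s)/M_J(V_N|s)]\ge0$ and

$$g_0=|\zeta|+\log z_\ell-\log\frac{\Pr(V_N|V_{0:N-1})}{\nu(V_N|V_{0:N-1})}.$$

Define $g_1$ in the same way, with $\Pr(V_N|V_{0:N-1},J)$ in the numerator. We have $\mathbb E[-\log M_J(V_N|s)\mid J]=\ell\mathcal H_k(M_J)$. Hence

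$$H(V_N|V_{0:N-1})=\ell\,\mathbb E\mathcal H_k(M_J)+\mathbb E[g_0-u].$$

The same identity holds given $J$, with $g_1$ in place of $g_0$. That conditional entropy is at least $\ell\mathcal H_m(Q_J)$, so $\ell\iota_J\ge\mathbb E[u-g_1\mid J]$. With $\omega$ and $W$ evaluated at $M_J$, we obtain

$$\Xi\le\mathbb E\big[g_0+\omega g_1-(1+\omega)u-\ell W\big]. \tag{16}$$

Let $S=\mathbb E[u+\ell W]$. Since $\Xi\ge-1$, $\iota_J\ge0$, and relative entropy is nonnegative,

$$S\le1+\mathbb Eg_0\le C+\mathbb E|\zeta|.$$

Apply (L2) when $M_J$ is near $\mathcal N$, and use $W\ge c'$ otherwise. Together with stationarity, this gives $\mathbb E|Y_i|^2\le C(1+S)$. The event $\hat T_0\notin O$ forces $W\ge c'$ or $|Y_0|^2\ge c'\ell$. So also $\mathbb E|\zeta|^2\le C(1+S)$. Thus $S\le C+C\sqrt{1+S}$, and all these moments are bounded.

*Step 3: passage to the limit.* Since $W$ is nonnegative and has bounded Hessian, $|\nabla W|^2\le CW$. Along a subsequence, therefore,

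$$\big(M_J,\ \sqrt\ell\,\nabla W(M_J),\ \ell W(M_J),\ Y_{0:N}\big)\Rightarrow(T,\ \xi,\ W_\infty,\ Y_{0:N}),$$

where $T\in\mathcal N$ is random. Given $(T,\xi)$, the limit $Y_{0:N}$ is stationary. It is also centered, because $\mathbb E[Y_i|J]=O(\ell^{-1/2})$ and the second moments are bounded.

Let $\Lambda=\nabla^2W(T)$. Passing to the limit in $\ell W(M_J+x/\sqrt\ell)\ge0$ gives

$$W_\infty+\xi^\top x+\tfrac12x^\top\Lambda x\ge0\quad\text{for all }x.$$

Hence $\xi=\Lambda\Theta$ for $\Theta:=\Lambda^+\xi$, where $\Lambda^+$ is the pseudoinverse. Moreover, $W_\infty\ge\frac12\Theta^\top\Lambda\Theta$.

The vector $\big(T^\circ,\sqrt\ell\,\nabla W(\hat T_0),(Y_i-Y_0)_{i<N}\big)$ is a function of $V_{0:N-1}$. It converges to

$$U_0:=\big(T,\ \Lambda(\Theta+Y_0),\ (Y_i-Y_0)_{i<N}\big),$$

jointly with $\zeta\Rightarrow Y_N-Y_0$. Similarly, $(M_J,Y_{0:N-1})$ is a function of $(J,V_{0:N-1})$ and converges to $U_1:=(T,Y_{0:N-1})$. For $e\in\{0,1\}$, let $h_e(T)$ be the conditional differential entropy of $Y_N-Y_0$ given $U_e$. It is computed at the given value of $T$ and relative to $\mathrm{vol}_T$.

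The mean of the last logarithm in $g_0$ is a relative entropy between two laws of $V_{0:N}$. Apply data processing to the statistics above, followed by the joint lower semicontinuity of relative entropy. Step 1 identifies the limit of the reference law. The term $\mathbb E[|\zeta|+\log z_\ell]$ converges by uniform integrability. Together these give $\limsup\mathbb Eg_0\le\mathbb Eh_0(T)$.

Apply the same argument to the two laws of $(J,V_{0:N})$, both reweighted by $\omega(M_J)$. This gives $\limsup\mathbb E[\omega g_1]\le\mathbb E[\omega(T)h_1(T)]$. For the remaining terms of (16), use (L2) and Fatou's lemma. With $\bar\lambda=1/(1+\omega(T))$, we get

$$\limsup\Xi\le\mathbb E\,\frac1{\bar\lambda}\Big[\bar\lambda h_0+(1-\bar\lambda)h_1-\tfrac12|Y_0|_T^2-\tfrac{\bar\lambda}2\Theta^\top\Lambda\Theta\Big]. \tag{17}$$

*Step 4: two complementary filters.* Condition on $T$ and use the eigenbasis of Lemma 2.1(a). By subadditivity of entropy, it suffices to treat one coordinate, with eigenvalue $\kappa$. Let

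$$\varphi=\arcsin\sqrt{\bar\lambda},\qquad\psi=\arcsin\sqrt{\bar\lambda\min(\kappa,1)},\qquad\delta=\varphi-\psi.$$

Let $\mathbf e(t)=(\sin t,\cos t)^\top$, and let $\Pi_j$ be the orthogonal projection onto $\mathbf e(\psi+j\delta/N)$. Define real polynomials $p(z)=\sum_jp_jz^j$ and $q(z)=\sum_jq_jz^j$ by

$$\binom{p(z)}{q(z)}=\big(\Pi_N+z(I-\Pi_N)\big)\cdots\big(\Pi_1+z(I-\Pi_1)\big)\,\mathbf e(\psi).$$

Such products are familiar from lossless filter banks [22]. A related extremal problem for a single polynomial is solved in [23].

Each factor is unitary for $|z|=1$, equals the identity at $z=1$, and equals $\Pi_j$ at $z=0$. Therefore

$$|p|^2+|q|^2=1\ \text{ on }|z|=1,\qquad p(1)^2\le\bar\lambda\kappa,\qquad\frac{p_0}{\sqrt{\bar\lambda}}=\frac{q_0}{\sqrt{1-\bar\lambda}}=\cos^N\frac\delta N.$$

The variable $\sum_jp_j(\Theta+Y_{N-j})$ equals $p_0(Y_N-Y_0)$ plus a function of $U_0$. This is because $U_0$ determines $\Theta+Y_0$ when $\kappa>0$, and $p(1)=0$ when $\kappa=0$. Likewise, $\sum_jq_jY_{N-j}$ equals $q_0(Y_N-Y_0)$ plus a function of $U_1$. Comparison with Gaussian densities gives

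$$\begin{aligned}
\bar\lambda h_0&\le\tfrac12\mathbb E\Big(\sum_jp_j(\Theta+Y_{N-j})\Big)^2-\bar\lambda N\log\cos\frac\delta N,\\
(1-\bar\lambda)h_1&\le\tfrac12\mathbb E\Big(\sum_jq_jY_{N-j}\Big)^2-(1-\bar\lambda)N\log\cos\frac\delta N.
\end{aligned}$$

Given $\Theta$, the sequence $Y$ is centered and stationary. Since $|p|^2+|q|^2=1$, the two second moments add up to

$$p(1)^2\,\mathbb E\Theta^2+\mathbb EY_0^2\le\bar\lambda\kappa\,\mathbb E\Theta^2+\mathbb EY_0^2.$$

So this coordinate contributes at most $-N\log\cos(\delta/N)$ to the conditional mean of the bracket in (17). Summing over coordinates gives $\limsup\Xi\le c_N$. □

#### Proof of Lemma 2.3

Fix $\theta$. Cut a stationary $M_\theta$ chain into blocks of length $\ell$, and keep only the last $k$ tokens $s_i$ of each block. By (L1), a block conditioned on $(s_{i-1},s_i)$ can be coupled with a standard Gaussian vector so that $\sqrt\ell(\hat T-M_\theta)$ minus that vector tends to zero in probability. Regard this coupling as a channel from the Gaussian vector to the block.

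Take $(Y_i)$ independent of $(s_i)$, and pass the $Y_i$ through these channels independently. This gives a stationary sequence of blocks $V_i$. Each pair $(s_{i-1},V_i)$ has exactly its law under $M_\theta$. By data processing and the Markov property of $(s_i)$, we have $I(V_N;V_{0:N-1}|s_{N-1})\le\iota$. Thus

$$H(V_N|V_{0:N-1},\Theta=\theta)\ge\ell\mathcal H_k(M_\theta)-\iota.$$

Let $Q_\theta$ be the law of the $m+1$ tokens that end at a uniformly chosen position of $V_N$. It lies in $\mathcal S_m$ and has marginal $M_\theta$. Since $N\ell\ge m$ and conditioning reduces entropy,

$$\ell\mathcal H_m(Q_\theta)\ge H(V_N|V_{0:N-1},\Theta=\theta),\qquad\ell\mathcal H_m(\mathbb EQ_\Theta)\ge H(V_N|V_{0:N-1}).$$

It remains to show that $I(\Theta;V_N|V_{0:N-1})\to I_\Theta$.

Let $j\in\{N-1,N\}$, and let $\phi$ be the density of $Y_{0:j}$ relative to independent standard Gaussian vectors. If independent vectors are used as inputs, the construction produces exactly the chain $M_\theta$. So the density of $V_{0:j}$ relative to $M_\theta$ is the conditional mean of $\phi(\text{inputs})$ given the blocks. By the coupling and the uniform integrability of $\phi(\text{inputs})$, this density equals

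$$\phi\big((\sqrt\ell(\hat T(V_i)-M_\theta))_{i\le j}\big)+o_P(1).$$

Put $x_i=\sqrt\ell(\hat T(V_i)-T)$. Applying (L2) at $T$ and at $M_\theta$ shows that the likelihood ratio of $M_\theta$ to $T$ on these blocks is

$$\exp\Big(\sum_{i\le j}\big(\theta^\top x_i-\tfrac12|\theta|_T^2\big)+o_P(1)\Big).$$

By (L1), the two chains are mutually contiguous. Hence, under $T$, the likelihood ratios of $V_{0:j}$ for the different $\theta$ converge jointly in law. Their limits are the likelihood ratios of $(\theta+Y_i)_{i\le j}$ relative to independent standard Gaussians.

These limits have mean one, so the ratios are uniformly integrable. The entropy $H(\Theta|V_{0:j})$ is the mean under $T$ of a continuous function of the ratios with linear growth. It therefore converges to $H(\Theta|(\Theta+Y_i)_{i\le j})$. Subtracting the case $j=N$ from the case $j=N-1$ completes the proof. □

### E. Proof of Corollary 2.1

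For $b=0$ we have $\Sigma=\mathcal G_1$, and the claim is immediate. Let $b>0$. The set $\mathcal T=\{T_G:G\in\mathcal G_1\}$ is a $d$-dimensional manifold, because $G\mapsto T_G$ has a smooth left inverse.

For $M\in\Sigma$, choose $G$ with $D(M\|G)=b$. Then (13) gives $F(M)\ge D(M\|T_G)$. So the Hessian of $F|_\Sigma$ dominates the Fisher metric on vectors orthogonal to $\mathcal T$. Hence at most $d$ of the $\kappa_i$ are below one, which gives the bound.

If the class is isotropic, then $F$ vanishes on $\mathcal T\subset\Sigma$. In that case $d$ of the $\kappa_i$ equal zero. □

### F. Proof of Theorem 3

Put $v_G=f_0-f_G$. If $Q\in\mathcal S_m$ has marginal $M\in\mathcal S_k$, then

$$D_m(Q\|G)=D_m(Q\|G_0)+D(G_0\|G)-\langle M-G_0,v_G\rangle. \tag{18}$$

*Achievability.* Suppose that $B_m(\epsilon)<b_*-t/\sqrt m$ for infinitely many $m$. We show that $t\le w$.

By (6), we can write $G_0=\mathbb EQ_J$ with finitely many components. Each $Q_j$ either lies in $\mathcal R_\epsilon$ or has $D_m(Q_j\|G^j)\le b_*-t/\sqrt m$ for some author $G^j$. Assign arbitrary authors to components of the first kind.

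Draw a word $V$ from $Q_J$, and let $M_J$ be the marginal of $Q_J$. Put $Z_m=\sqrt m(\hat T(V)-G_0)$ and $y_J=\sqrt m(M_J-G_0)$. The word has law $G_0$, so $Z_m\Rightarrow Z$ with bounded second moments. Also $\mathbb E[Z_m|J]=y_J+o(1)$, so $\mathbb E|y_J|^2$ is bounded.

Components in $\mathcal R_\epsilon$ have $\langle y_j,f_0\rangle\ge\epsilon\sqrt m$. Their total weight therefore tends to zero. For the other components, (18) gives

$$\langle y_j,v_{G^j}\rangle\ge t+\sqrt m\big(D(G_0\|G^j)-b_*\big).$$

Along a subsequence, $(Z_m,y_J,G^J)\Rightarrow(Z,y,\Gamma)$. The limit satisfies $\Gamma\in\mathcal G_*$, $\mathbb E[Z|y,\Gamma]=y$, and $\langle y,v_\Gamma\rangle\ge t$. Hence $\mathbb E[Z_\Gamma|\Gamma]\ge t$, and $t\le w$.

*Converse.* Let $t<w$, and choose $\Gamma$ with $\mathbb E[Z_\Gamma|\Gamma]>t$ almost surely.

We first reduce to finitely many authors. Take a dense sequence $(G^j)$ in $\mathcal G_*$. Let $J$ be the first index with $\langle\mathbb E[Z|\Gamma],v_{G^j}\rangle>t$. Then $\mathbb E[(Z_{G^j}-t)\mathbf 1\{J=j\}]>0$ for each $j$ of positive probability. By dominated convergence, this remains true after merging all sufficiently large indices into one such $j$.

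Now mollify the functions $\Pr(J=j|Z=x)$ and mix them slightly with the uniform distribution. This gives finitely many Lipschitz functions $\chi_j\ge c'$ with

$$\sum_j\chi_j=1,\qquad\mathbb E\big[\chi_j(Z)(Z_{G^j}-t)\big]>0. \tag{19}$$

Let $r=\lceil\log^2m\rceil$. Give a cyclic word $V$ of length $m+1+r$ probability proportional to the product of its $G_0$ transition probabilities around the cycle. This law is invariant under rotation. By geometric mixing, its marginal on the first $m+1$ tokens is $G_0(1+O(e^{-c'r}))$ pointwise. Thus $Z'=\sqrt m(\hat T(V)-G_0)$ converges in law to $Z$, with bounded second moments.

Reweight the cyclic law by $\chi_j(Z')/\pi_j$, where $\pi_j=\mathbb E\chi_j(Z')$. Let $Q_j$ be the resulting law of the first $m+1$ tokens. By rotation invariance, $Q_j\in\mathcal S_m$, and its marginal $M_j$ satisfies

$$\sqrt m(M_j-G_0)=\mathbb E[\chi_j(Z')Z']/\pi_j.$$

Changing the last $r+1$ tokens changes $Z'$ by $O(r/\sqrt m)$. Hence

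$$Q_j(x_m|x_{0:m-1})=G_0(x_m|x_{0:m-1})\big(1+O(r/\sqrt m)\big).$$

Bounding relative entropy by the chi-squared divergence gives $D_m(Q_j\|G_0)=O(r^2/m)$. By (18) and (19), there is $\eta>0$ such that $D_m(Q_j\|G^j)\le b_*-(t+\eta)/\sqrt m$ for all $j$ and all large $m$.

Finally, let $U:=mG_0-(m-1)\sum_j\pi_jQ_j$. It is nonnegative for large $m$, because $e^{-c'r}=o(1/m)$. So $U\in\mathcal S_m$. The laws $Q_j'=(1-1/m)Q_j+U/m$ average exactly to $G_0$ under $\pi$. By convexity,

$$D_m(Q_j'\|G^j)\le D_m(Q_j\|G^j)+O(1/m).$$

Formula (6) now gives $B_m(\epsilon)\le b_*-t/\sqrt m$ for all large $m$.

*Properties of $w$.* A constant $\Gamma$ gives $w\ge0$, and it is the only choice when $\mathcal G_*$ is a singleton. Taking expectations in (11) gives the upper bound.

Let $G\ne G'$ belong to $\mathcal G_*$. The variables $Z_G$ and $Z_{G'}$ are nondegenerate. They are not positive multiples of each other, because $D(G_0\|\cdot)$ strictly increases along rays from $\vartheta(G_0)$. Standardize both, and let $\Gamma$ be the author whose standardized variable is larger. Both conditional means in (11) are then positive, so $w>0$. □
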